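\documentclass[11pt]{article}
\title{Substationary Subspaces of a Point Process in a Convex Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amssymb,mathrsfs}
\def\qed{\hfill$\diamondsuit$}
\def\R{\mathbb{R}}
\def\N{{\cal N}}
\def\M{{\cal M}}
\def\dist{{\rm dist}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
This article determines the subspaces in which a spatial point process observed in a window can be substationary, meaning that it has an extension to $\R^d$ whose law is invariant under shifts in the subspace. For a process given on all of $\R^d$, Zhang and Mateu showed that there is a largest such subspace. We consider simple processes with bounded intensity in a bounded open convex window, with $d\ge2$. A nonempty family of subspaces occurs if and only if it is closed, it contains the subspaces of its members, and its union is a linear subspace. Every such family occurs with invariant extensions that have arbitrarily short dependence range and bounded intensity functions of every order. In particular, a process can be substationary in every proper subspace without being stationary. When the window is dilated by a large factor $z$, there are processes of this kind, with fixed intensity and mixing bounds uniform in $z$, at total variation distance at least $1-z^{-c}$ from every stationary process. The term $z^{-c}$ cannot be replaced by one that decays faster than every power.
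\end{abstract}

\section{Introduction}
\label{sec:introduction}

This article asks how much of the uniqueness of the subspace of substationarity survives when a spatial point process (SPP) is observed in a bounded window. Zhang and Mateu \cite{zm} call an SPP on $\R^d$ substationary in a linear subspace if shifts in that subspace preserve its distribution. They show that substationarity in two subspaces implies substationarity in their span. Hence there is a largest subspace, in which the process is called intrinsically substationary. An SPP in a window $S$ is called substationary if it is the restriction of a substationary SPP on $\R^d$.

The question is motivated by estimation. The method of \cite{zm} estimates the subspace from the points in $S$, so one would like the distribution in $S$ to single it out. Small subspaces are always compatible with this distribution, since the process may be altered outside $S$. The natural target is therefore the largest compatible subspace. The span argument does not show that it exists, because two subspaces may need two different extensions.

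Extension problems have a long history. A stationary process on an interval extends to the line under mild regularity \cite{pv}. For covariance functions, extension can fail on a rectangle \cite{rudin63}, but it is possible for isotropic functions on a ball \cite{rudin70}; see \cite{porcu} for recent developments. The work closest to ours is on lattices. A locally shift-invariant measure on a box in $\mathbb{Z}^d$, $d\ge2$, need not have a stationary extension, and the set of extendible measures is very complicated \cite{cghu,gkls,pivato}. Goldstein, Kuna, Lebowitz and Speer \cite[Remark 3 and Example 16]{gkls} discuss a measure on a $2\times2$ square that extends along either axis but not to the plane. Thus, the bare failure of the span property is known on a lattice. These works concern extension to the whole lattice. They do not describe the family of subspaces along which extension is possible, and they do not require weak dependence.

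We describe this family completely, for every bounded open convex window and for simple SPPs with bounded intensity. It is closed, it contains the subspaces of its members, and its union is a linear subspace (Theorem \ref{thm:necessary}). There is no other restriction (Theorem \ref{thm:sufficient}). Therefore, substationarity in two subspaces passes to every {\it line} in their span, and in general to nothing more. The examples have extensions with arbitrarily short dependence range and bounded intensity functions, so strengthening the mixing rate or the order of the bounded intensity function assumed in \cite{zm} does not help. The failure can also be seen in a single large pattern. In the window $zS$, a weakly dependent SPP can be substationary in every proper subspace, and yet be separated from all stationary SPPs by a test whose errors decay as a power of $z$ (Theorem \ref{thm:large}). No faster type of decay is possible (Theorem \ref{thm:overlap}). We are not aware of earlier versions of Theorems \ref{thm:sufficient} and \ref{thm:large}.

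The construction uses two classical ideas. One is a cycle of pairwise distributions that has no joint distribution \cite{vorobev}. The other is that a product of fair signs is independent of every proper subset of its factors. We spread such products over regions almost as large as the window. Each product can then be read from essentially one position of the window, and these positions can be arranged along a loop of our choice.

Section \ref{sec:spp} fixes notation. Section \ref{sec:window} proves the necessary conditions. Section \ref{sec:construction} gives the construction, which is applied to the classification in Section \ref{sec:classification} and to large windows in Section \ref{sec:large}. Section \ref{sec:discussion} discusses the consequences.

\section{Spatial Point Processes}
\label{sec:spp}

Throughout, $d\ge2$ and an SPP is a random locally finite set, so it is simple. We write $\N|_A$ for the restriction of $\N$ to $A$, and $|A|$ for Lebesgue measure. The $k$th-order intensity function $\lambda_k$ is the density of the $k$th factorial moment measure. We say that $\N$ has bounded intensity if $\lambda_1$ exists and is bounded by a constant $\Lambda$.

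For an additive subgroup $G$ of $\R^d$, an SPP $\M$ on $\R^d$ is {\it $G$-invariant} if $\M+h\stackrel{D}{=}\M$ for all $h\in G$. Substationarity of order $k$ is defined in \cite{zm} through the joint distribution of counts in $k$ Borel sets. Void probabilities determine the law of a simple SPP \cite[Section 9.2]{dvj}. Hence substationarity of any order in a subspace $L$ is the same as $L$-invariance, and we omit the order.

An SPP has {\it range} $R$ if its restrictions to any two Borel sets at distance greater than $R$ are independent. As in \cite{zm}, $\alpha(u,v)$ is the supremum of the strong mixing coefficient between the restrictions to two sets with diameters at most $v$ and distance at least $u$. The asymptotic theory of \cite{zm} assumes that $\lambda_4$ is bounded and that
\begin{equation}
\label{eq:mixing}
\int_0^\infty s^{d-1/2}\alpha(su,sv)\,ds<\infty\quad\mbox{for all }u,v>0.
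\end{equation}
Finite range implies (\ref{eq:mixing}).

The window $S$ is nonempty, bounded, open and convex. Let $B(y,r)$ be the open ball with center $y$ and radius $r$. A translation and a dilation affect only the constants in our results, so we assume
$$B(0,1)\subseteq S\subseteq B(0,b).$$
Let $P_L$ be the orthogonal projection onto $L$. The linear subspaces of $\R^d$ form a compact metric space under the distance $\|P_L-P_{L'}\|$.

\section{Substationarity in a Window}
\label{sec:window}

This section gives the properties that always hold.

\begin{defn}
An extension of an SPP $\N$ on $S$ is an SPP $\M$ on $\R^d$ with $\M|_S\stackrel{D}{=}\N$. Following \cite{zm}, $\N$ is substationary in a linear subspace $L$ if it has an $L$-invariant extension. The family of all such $L$ is denoted by $\Sigma(\N)$.
\end{defn}

If $L$ is a maximal member of $\Sigma(\N)$, then an $L$-invariant extension is invariant in no larger subspace. Thus, $\N$ is intrinsically substationary, in the sense of \cite[Definition 2]{zm}, in every maximal member.

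\begin{defn}
A nonempty family $\Sigma$ of linear subspaces is admissible if it is closed, every linear subspace of a member is a member, and the union of its members is a linear subspace.
\end{defn}

The union $V$ of an admissible family need not be a member, although every line through the origin in $V$ is. The last step of the next proof is the classical Markov extension \cite{gkls,pivato}, adapted to a convex window.

\begin{thm}
\label{thm:necessary}
If $\N$ is an SPP on $S$ with bounded intensity, then $\Sigma(\N)$ is admissible. For every $h$ in its union,
\begin{equation}
\label{eq:local}
\N|_{S\cap(S-h)}+h\stackrel{D}{=}\N|_{S\cap(S+h)}.
\end{equation}
\end{thm}

\noindent
{\bf Proof:} Clearly, $\Sigma(\N)$ contains $\{0\}$ and the subspaces of its members.

We first prove a compactness statement. Suppose $\N$ has a $G_n$-invariant extension $\M_n$ for each $n$, and every $h$ in a subspace $L$ is a limit of points $h_n\in G_n$. We claim that $L\in\Sigma(\N)$. Delete the points of $\M_n$ outside $S+G_n$. This set is a countable union of translates of $S$ by elements of $G_n$, so the intensity of $\M_n$ is now at most $\Lambda$. Hence the counting measures $\M_n$ are tight in the vague topology \cite[Chapter 4]{kallenberg}. Let $\M$ be a subsequential limit in distribution. For continuous $f\ge0$ with compact support,
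$${\rm E}\Big|\sum_{p\in\M_n}\{f(p+h_n)-f(p+h)\}\Big|\le\Lambda\int|f(s+h_n)-f(s+h)|\,ds\rightarrow0.$$
Laplace functionals then show that $\M$ is $L$-invariant. They also show that $\M|_S\stackrel{D}{=}\N$, because $S$ is open. The support of $\M$ is the required extension. Taking the $G_n$ to be subspaces shows that $\Sigma(\N)$ is closed.

Let $V$ be the span of the members of $\Sigma(\N)$. Write $h\in V$ as $v_1+\cdots+v_k$, with each $v_i$ in some member. Let $A$ be a compact subset of $S\cap(S-h)$. By convexity, $A+[0,1]h$ is a compact subset of $S$. Move $A$ by the steps $v_1/n,\ldots,v_k/n$, repeated $n$ times. For large $n$, all intermediate sets lie in $S$, so each step preserves the law of the restriction up to translation. Thus, $\N|_A+h\stackrel{D}{=}\N|_{A+h}$. Letting $A$ increase gives (\ref{eq:local}).

Fix a nonzero $h\in V$. Given a pattern $X_j$ in $S$, draw $X_{j+1}$ from the regular conditional law of $\N$ given $\N|_{S\cap(S-h)}=(X_j-h)\cap S$. By (\ref{eq:local}), this transition preserves the law of $\N$. It therefore defines a stationary Markov chain $(X_j)_{j\in\mathbb{Z}}$. The patterns $X_j+jh$ in the windows $S+jh$ agree on consecutive overlaps. For each $s$, the set $\{j:s\in S+jh\}$ is an interval by convexity, so the patterns agree on all overlaps. Their union is a $\mathbb{Z}h$-invariant extension. Replacing $h$ by $h/n$ and using the compactness statement, we obtain $\R h\in\Sigma(\N)$. Hence the union of $\Sigma(\N)$ is $V$. \qed

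\section{Construction}
\label{sec:construction}

Fix an admissible family $\Sigma$ with union $V$, and a window $W=zS$ with $z\ge1$. We construct $L$-invariant SPPs $\N_L$, $L\in\Sigma$, that all have the same law in $W$. The first ingredient is a loop that does not stay close to any translate of a member of $\Sigma$.

\begin{lem}
\label{lem:loop}
Let $L_0\notin\Sigma$ have dimension at least two. There are $\theta>0$, $a\in(0,1)$, and distinct points $q_1=0,q_2,\ldots,q_m\in L_0$ of norm at most one, with $m\ge3$ and indices taken modulo $m$, such that:
\begin{itemize}
\item[(L1)] $\|q_{j+1}-q_j\|\le a/10$ for all $j$;
\item[(L2)] $\max_j\dist(y+q_j,L)\ge\theta$ for all $y\in\R^d$ and $L\in\Sigma$;
\item[(L3)] for every $y\in\R^d$, the indices with $\|y+q_j\|\le2ab$ lie in a set of cyclically consecutive indices on which $\|y+q_j\|<\theta$.
\end{itemize}
\end{lem}

\noindent
{\bf Proof:} Let $e_1,\ldots,e_r$ be an orthonormal basis of $L_0$. No member of $\Sigma$ contains $L_0$. By compactness, there is $\theta\in(0,1/2]$ with $\max_i\dist(e_i,L)\ge2\theta$ for all $L\in\Sigma$. The polygon $\Gamma$ through $0,e_1,\ldots,e_r,0$ is a simple closed curve. Hence there is $\kappa\in(0,\theta/2)$ such that any two of its points at distance at most $2\kappa$ are joined by an arc of diameter less than $\theta/2$. Put $a=\kappa/(2b)$. Choose the $q_j$ in order along $\Gamma$, including all vertices, so that (L1) holds.

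The inequality $\dist(e_i,L)\le\dist(y+e_i,L)+\dist(y,L)$ gives (L2). For (L3), fix one $q_j$ within $\kappa$ of $-y$, if there is any, and join it to all the others within $\kappa$ of $-y$ by the short arcs above. The union of these arcs is connected and lies in $B(-y,\theta)$. \qed

\bigskip
We say that this loop {\it covers} a subspace $L$ if $\dist(q_j,L)<a/10$ for all $j$. The covered subspaces form an open neighborhood of $L_0$.

The second ingredient is a way to store signs in an unmarked pattern. A {\it skeleton} is a $V$-invariant SPP $\Pi$ whose points, called {\it sites}, have types in a countable set. Each type $\tau$ has a radius $\rho_\tau\le1$ and a half-open cube $D_\tau\subset B(0,\rho_\tau)\cap(0,\infty)^d$. The cubes are disjoint. Distinct sites $p,p'$ of types $\tau,\tau'$ are required to satisfy
\begin{equation}
\label{eq:separation}
\|p-p'\|>2d\max(\rho_\tau,\rho_{\tau'}).
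\end{equation}
Each site $p$ carries signs $\sigma(p,\ell)=\pm1$, indexed by labels $\ell\in\mathbb{N}^2\times\mathbb{Z}^d$. A fixed enumeration of the labels turns these signs into the binary digits of a point of the unit cube, which we rescale to a vector $v_p\in D_\tau$. The resulting SPP consists of all the points $p$ and $p+v_p$. If the signs are fair and independent, then $v_p$ is uniform on $D_\tau$, and we call the result the {\it free process}.

In an arbitrary locally finite pattern $X$, we {\it read} $p$ as a site of type $\tau$ if $X\cap B(p,\rho_\tau)=\{p,p+v\}$ for some $v\in D_\tau$. Its signs are read from the digits of $v$. By (\ref{eq:separation}), the nearest neighbor of each point in our processes is its partner. Also, all but finitely many signs at a site will be fair and independent, so the binary expansions are almost surely unambiguous. Reading therefore recovers the sites, types and signs exactly.

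A {\it device} consists of a loop from Lemma \ref{lem:loop}, a scale $t$, a mesh $\eta$, and types $\tau_1,\ldots,\tau_m$, not necessarily distinct, with a common radius $\rho$. We require
\begin{equation}
\label{eq:scales}
\rho\le\eta\le at/10,\qquad t\le z/4.
\end{equation}
Fix a countable collection of devices, numbered by $g\in\mathbb{N}$, such that each type is used by finitely many of them. For a given device, put
$$H_j=(z-at)S+tq_j.$$
Each $H_j$ contains the origin and a ball of radius $3z/4$. An {\it anchor} is a site of type $\tau_1$. For an anchor $x$, the {\it block} $(g,x,j)$ is the set of sites of type $\tau_j$ in $x+H_j$. It is {\it full} if every point of $x+H_j$ is at distance at most $\eta$ from it. Comparing volumes shows that
\begin{equation}
\label{eq:size}
\mbox{a full block has at least }\{3z/(4\eta)\}^d\mbox{ sites.}
\end{equation}
The {\it parity} of a block is
$$\xi_j=\xi(g,x,j)=\prod_{p\ {\rm in\ the\ block}}\sigma\big(p,(g,j,\lfloor(p-x)/\rho\rfloor)\big),$$
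where the integer part is taken coordinatewise. By (\ref{eq:separation}), different anchors use different labels at $p$. Thus, different blocks use disjoint sets of signs, even when they share sites.

We now define $\N_L$ for $L\in\Sigma$. For each pair $(g,x)$, let the {\it cut} $j^*$ be the smallest $j\in\{1,\ldots,m\}$ maximizing $\dist(x+tq_j,L)$. By (L2),
\begin{equation}
\label{eq:cut}
\|x+tq_{j^*}\|\ge\theta t.
\end{equation}
Put $s_j=1$ for $j\le j^*$ and $s_j=-1$ for $j>j^*$. Put $\epsilon_j=1$ for $j<m$ and $\epsilon_m=-1$. Then
\begin{equation}
\label{eq:twist}
s_js_{j+1}=\epsilon_j\quad\mbox{for every }j\ne j^*.
\end{equation}
Given $\Pi$, and independently for different $(g,x)$, draw the signs used by the full blocks of $(g,x)$ uniformly, subject to the condition that $s_j\xi_j$ is the same for all these blocks. All other signs are fair and independent. The resulting SPP is $\N_L$.

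\begin{lem}
\label{lem:properties}
The processes $\N_L$, $L\in\Sigma$, have the following properties.
\begin{itemize}
\item[(a)] Given $\Pi$, the signs at a set $T$ of sites are fair and independent, conditioned only on the equalities between full blocks that are contained in $T$.
\item[(b)] $\N_L$ is $L$-invariant, and the law of $\N_L|_W$ does not depend on $L$.
\item[(c)] If $\Pi$, with its types, has range $R$, and all meshes and radii are at most $\eta_*$, then $\N_L$ has range $R+4\eta_*$.
\end{itemize}
\end{lem}

\noindent
{\bf Proof:} (a) The signs of $(g,x)$ can be generated by drawing a fair sign $\zeta$, and then drawing the full blocks independently and uniformly subject to $\xi_j=s_j\zeta$. If a block is not contained in $T$, then at least one of its factors is omitted. Its remaining signs are fair and independent, whatever the value of $\zeta$.

(b) Blocks and labels depend only on relative positions, and the cut depends only on $x+L$. This gives the invariance. The pattern in $W$ is determined by $\Pi$ and the signs at the set $T$ of sites $p$ whose ball $B(p,\rho_\tau)$ meets $W$. If a full block $(g,x,j)$ is contained in $T$, then $x+H_j$ lies within distance $2\eta$ of $W$. Hence
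$$x+tq_j+(z-at)S\subseteq(z+2\eta)\overline S.$$
Comparing support functions gives $x+tq_j\in(at+2\eta)\overline S$, so $\|x+tq_j\|\le2abt$. By (L3) with $y=x/t$, all such $j$ lie in a set $I$ of cyclically consecutive indices that depends only on $(g,x)$. By (\ref{eq:cut}), $j^*\notin I$ for every $L$. By (\ref{eq:twist}), the products $s_js_{j'}$ with $j,j'\in I$ do not depend on $L$. Now apply (a).

(c) Join two sites if their distance is at most $2\eta_*$. A full block is connected, because the closed $\eta$-balls about its sites cover the connected set $x+H_j$. It also has a site within $\eta$ of $x$. Therefore, any union of full blocks of one pair $(g,x)$ is connected.

Let $A_1,A_2$ be at distance greater than $R+4\eta_*$. Let $A_i'$ and $A_i''$ be the closed neighborhoods of $A_i$ of radii $\eta_*$ and $2\eta_*$. The pattern in $A_i$ is determined by the sites in $A_i'$ and their signs. By connectedness, the full blocks of $(g,x)$ contained in $A_1'\cup A_2'$ all lie in the same one of these two sets. By (a), the patterns in $A_1$ and $A_2$ are conditionally independent given $\Pi$. A full block contained in $A_i'$ has $x\in x+H_j\subseteq A_i''$. Thus, the conditional law of the pattern in $A_i$ depends only on $\Pi|_{A_i''}$. These two restrictions of $\Pi$ are independent. \qed

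\bigskip
It remains to record what prevents other extensions. We say that an arbitrary pattern $X$ {\it obeys} the device $g$ at $w\in\R^d$ if
$$\xi(g,x,j)\,\xi(g,x,j+1)=\epsilon_j$$
whenever $x$ is an anchor, $\|x+tq_j-w\|\le2at/5$, and both blocks are full. Here all sites and signs are read from $X$. For such $x$ and $j$, (L1) and (\ref{eq:scales}) give
\begin{equation}
\label{eq:visible}
x+(H_j\cup H_{j+1})+B(0,\eta)\subseteq W+w.
\end{equation}
Thus, obeying $g$ at $w$ is a fixed property of $(X-w)|_W$.

\begin{lem}
\label{lem:obstruction}
Almost surely, $\N_L$ obeys every device at $0$. On the other hand, let $x$ be an anchor of $g$ in an arbitrary pattern $X$, and suppose all its $m$ blocks are full. If $\|x+tq_j-w_j\|\le2at/5$ for all $j$, then $X$ does not obey $g$ at all of $w_1,\ldots,w_m$.
\end{lem}

\noindent
{\bf Proof:} If $\|x+tq_j\|\le2at/5$, then $j\ne j^*$ by (L3) and (\ref{eq:cut}). The first claim follows from (\ref{eq:twist}). If the second claim failed, we would have $1=\prod_j\xi_j\xi_{j+1}=\prod_j\epsilon_j=-1$. \qed

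\section{Classification}
\label{sec:classification}

We now prove the converse of Theorem \ref{thm:necessary}. An extension could escape Lemma \ref{lem:obstruction} by never making all the blocks of an anchor full at once. We prevent this by placing the sites in small clusters shaped like the loop.

\begin{thm}
\label{thm:sufficient}
Let $\Sigma$ be admissible and $\delta>0$. There is an SPP $\N$ on $S$ with $\Sigma(\N)=\Sigma$. Moreover, for each $L\in\Sigma$, it has an $L$-invariant extension with range $\delta$, with positive and continuous $\lambda_1$, and with bounded $\lambda_k$ for every $k$.
\end{thm}

\noindent
{\bf Proof:} Take $z=1$ and a small $\delta_0\in(0,1/4]$.

{\it Devices.} Every subspace of $V$ outside $\Sigma$ has dimension at least two. By Lemma \ref{lem:loop} and the Lindel\"of property, a countable, possibly empty, collection of loops covers all these subspaces. Loop $g\ge1$ gives one device, with its own distinct types $(g,1),\ldots,(g,m)$, scale $t=\delta_0$, and mesh $\eta=\min(at/10,1/g)$.

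For this device, choose a finite set $F\subset H_1$ containing $0$ such that every point of $H_1$ is within $\eta/4$ of $F$. A generic choice makes the points $p+tq_j$, $p\in F$, $1\le j\le m$, distinct. Choose $\beta>0$ so small that these points are more than $5\beta$ apart, $8m\beta\le\eta$, and $B(p,4m\beta)\subseteq H_1$ for all $p\in F$. Choose the radius $\rho\le\beta/(2d)$. We add a type $0$, of radius $\delta_0$, that is used by no device. Letting the radii decrease fast enough, we can choose all the cubes $D_\tau$ disjoint.

{\it Skeleton.} For each $g$, independently take a homogeneous Poisson process of parents with intensity $\pi_g>0$. A parent $y$ is a site of type $(g,1)$. For $2\le j\le m$, it independently produces a site of type $(g,j)$, uniform in $B(y+tq_j,\beta)$. For $g=0$, a cluster is a single site of type $0$.

Suppose for the moment that every site has a uniform partner. Then class $g$ is a Poisson cluster process whose factorial cumulant densities of all orders are bounded by $\pi_gK_g$, for some $K_g\ge1$ not depending on $\pi_g$. Indeed, its clusters have bounded size and diameter, and the displacements from the parent have a bounded joint density. We take $\pi_g=2^{-g}/K_g$. The superposition of all classes then has bounded intensity functions of every order.

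Delete every cluster that has a site involved in a violation of (\ref{eq:separation}). Then retain each remaining site $p$ of type $0$ independently with probability $f(p)=\exp\{-\dist(p,V)^2\}$. The result is a skeleton $\Pi$ with range $C_d\delta_0$, where $C_d$ depends only on $d$. Its sites of type $0$ have intensity $c_0f$ for some $c_0>0$. Its free process is a subset of the superposition above, so it has bounded intensity functions.

Let $\N$ have the common law of the processes $\N_L|_S$. By Lemma \ref{lem:properties}, $\Sigma\subseteq\Sigma(\N)$, and every $\N_L$ has range $\delta$ if $\delta_0$ is small enough.

{\it Intensity functions.} Let $T$ be a set of at most $k$ sites. By (\ref{eq:size}) and $\eta\le1/g$, only the devices in a finite set depending on $k$ can have a full block in $T$. The anchors of such blocks lie within $\eta$ of $T$ and satisfy (\ref{eq:separation}). Hence $T$ contains at most $n_k$ full blocks, for a constant $n_k$. By Lemma \ref{lem:properties}(a), its signs have conditional density at most $2^{n_k}$ with respect to fair signs. Any $k$ points come from at most $k$ sites. Therefore, $\lambda_k$ is at most $2^{n_k}$ times the corresponding function of the free process.

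A single site contains no full block, so $\lambda_1$ equals the intensity of the free process. This is the sum of a nonnegative constant, $c_0f$, and the convolution of $c_0f$ with the uniform density on $D_0$. It is positive and continuous.

{\it Subspaces not contained in $V$.} Sites of type $0$ in $B(0,1/2)$ can be read from $\N$. If $v\notin V$, their intensity $c_0f$ is not constant on any segment parallel to $v$. Hence no member of $\Sigma(\N)$ contains $v$.

{\it Subspaces of $V$ outside $\Sigma$.} Let $L$ be such a subspace, and suppose $\M$ is an $L$-invariant extension of $\N$. Take a device $g$ whose loop covers $L$, and put $w_j=tP_Lq_j$. Then $(\M-w_j)|_S\stackrel{D}{=}\N$. Thus, $\M$ almost surely obeys $g$ at every $w_j$.

Consider the event that there are an anchor $x$ of $g$ with $\|x\|<at/10$ and a finite set $F'$ of sites of type $(g,1)$ such that
\begin{equation}
\label{eq:seed}
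\sup_{y\in x+H_1}\dist(y,F')\le\eta/2,\qquad F'+B(0,2m\beta)\subseteq x+H_1.
\end{equation}
By (\ref{eq:visible}), this event can be read in $S$. With positive probability, each ball $B(p,\beta)$, $p\in F$, contains exactly one parent of class $g$, and a large ball around $S$ contains no other parent of any class. The sites of these clusters are then more than $\beta\ge2d\rho$ apart, so none is deleted. These parents satisfy (\ref{eq:seed}), with $x$ the parent near $0$. Hence the event has positive probability for $\N$, and therefore for $\M$.

The process $\N$ also obeys the following rule almost surely. Let $p$ be a site of type $(g,j)$ with $j<m$, and put $p^+=p+t(q_{j+1}-q_j)$. If the window contains $B(p,\eta)$ and $B(p^+,\eta)$, then a site of type $(g,j+1)$ lies within $2\beta$ of $p^+$. This rule can be read in the window, since $2\beta+\rho\le\eta$. Thus, it holds for $\M$ in each window $S+w_j$.

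On the event (\ref{eq:seed}), we have $\|x+tq_j-w_j\|<at/5$, so (\ref{eq:visible}) holds with $w=w_j$. Apply the rule successively in $S+w_1,\ldots,S+w_{m-1}$. By induction, for each $p\in F'$ and each $j$, there is a site of type $(g,j)$ within $2(j-1)\beta$ of $p+tq_j$. This site lies in $x+H_j$ by (\ref{eq:seed}), which permits the next step. Since $\eta/2+2m\beta\le\eta$, all $m$ blocks of $x$ are full in $\M$. This contradicts Lemma \ref{lem:obstruction}. \qed

\begin{cor}
\label{cor:examples}
For $1\le r<d$, there is an SPP on $S$ that is substationary in every subspace of dimension $r$ and in no subspace of larger dimension. For $2\le r<d$ and any closed set $\mathscr{K}$ of $r$-dimensional subspaces, there is an SPP $\N$ on $S$ such that the maximal members of $\Sigma(\N)$ of dimension at least two are exactly the members of $\mathscr{K}$. In both cases, the extensions can be chosen as in Theorem \ref{thm:sufficient}.
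\end{cor}

\noindent
{\bf Proof:} The subspaces of dimension at most $r$ form an admissible family. So do the subspaces of members of $\mathscr{K}$ together with all subspaces of dimension at most one. This second family is closed because $\mathscr{K}$ is compact. \qed

\bigskip
{\it Example 1:} Let $S$ be a rectangle in the plane, as in the simulations and the application of \cite{zm}. An SPP with bounded intensity is of exactly one of four kinds. It is substationary along no line, or along exactly one line, or along every line without being stationary, or it is stationary. All four kinds occur, although the third is impossible for a process given on the entire plane. In a ball of $\R^3$, the planes of substationarity can form any closed set, such as a pair of planes or a Cantor set of planes.

\section{Large Windows}
\label{sec:large}

The obstruction in Theorem \ref{thm:sufficient} rests on a rare event. We next show that it can be made typical in a growing window, with fixed intensity and with (\ref{eq:mixing}) holding uniformly. The main case is that $\Sigma$ consists of all proper subspaces and $\mathscr{C}=\{\R^d\}$.

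\begin{thm}
\label{thm:large}
Let $\Sigma$ be admissible with union $\R^d$, and let $\mathscr{C}$ be a compact family of subspaces disjoint from $\Sigma$. There are constants $c,C>0$ and a stationary SPP $\N^0$, with finite range and bounded intensity functions, such that for every sufficiently large $z$ there is an SPP $\N^{(z)}$ on $zS$ with the following properties.
\begin{itemize}
\item[(a)] For each $L\in\Sigma$, it has an $L$-invariant extension whose intensity functions equal those of $\N^0$ up to order $c(z/\log z)^d$, and for which $\alpha(u,v)=0$ whenever $u>C\log(2+v)$.
\item[(b)] There is an event ${\cal E}_z$ such that
$$P[\N^{(z)}\in{\cal E}_z]\ge1-z^{-c}\quad\mbox{and}\quad P[\M|_{zS}\in{\cal E}_z]\le z^{-c}$$
for every SPP $\M$ on $\R^d$ that is $L$-invariant for some $L\in\mathscr{C}$.
\end{itemize}
\end{thm}

\noindent
{\bf Proof:} We use one type, with radius $1$. Let $\Pi$ be the Mat\'ern hard-core process \cite{matern} obtained from a unit Poisson process by deleting every point that has another within distance $2d$. It has range $4d$. Let $\N^0$ be its free process. It has finite range, and its intensity functions are bounded as in the proof of Theorem \ref{thm:sufficient}.

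Members of $\mathscr{C}$ have dimension at least two, so finitely many loops cover $\mathscr{C}$. Fix an integer $K$ with $4\sqrt d/K<a/10$ for each of them. Put $n_z=\lfloor\log z/(2\log K)\rfloor$. For each loop, use the devices with
$$\eta=\log z,\qquad t=t_n=zK^{-n}/4,\quad0\le n<n_z.$$
Since $t_n\ge\sqrt z/4$, condition (\ref{eq:scales}) holds for large $z$. Let $\N^{(z)}$ have the common law of the processes $\N_L|_W$.

(a) The claim about intensity functions follows from (\ref{eq:size}) and Lemma \ref{lem:properties}(a). By Lemma \ref{lem:properties}(c), $\N_L$ has range $4d+4\log z$. This gives the mixing bound when $v\ge z/4$. Suppose $v<z/4$. A full block is connected by steps of length at most $2\eta$ and has diameter at least $3z/2-2\eta$. For large $z$, it cannot lie in the union of the $1$-neighborhoods of two sets of diameter at most $v$. On the union of two such sets, $\N_L$ therefore has the law of $\N^0$, which has finite range.

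(b) Let ${\cal E}_z$ be the event that the pattern obeys every device at $0$, and that every open ball of radius $\eta/(2b)$ contained in $(z-1)S$ contains a site. This event can be read in $W$.

A ball of large radius $R$ contains at least a constant times $R^d$ disjoint balls of radius $2d+1$. Independently and with a fixed positive probability, each of these contains exactly one Poisson point, located within distance $1$ of its center. Such a point is a site. Hence the large ball has no site with probability at most $\exp(-c_1R^d)$. Apply this to the balls of radius $\eta/(2b)-\sqrt d$ centered at the integer points of $W$. With Lemma \ref{lem:obstruction}, we obtain
$$P[\N^{(z)}\notin{\cal E}_z]\le C_2z^d\exp\{-c_2(\log z)^d\}.$$
This is at most $1/z$ for large $z$, because $d\ge2$.

Now let $\M$ be $L$-invariant with $L\in\mathscr{C}$, and fix a loop that covers $L$. Define the random set
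$$Y=\{w\in L:(\M-w)|_W\in{\cal E}_z\}.$$
We claim that, for every $t=t_n$ and every $w_0\in Y$, one of the balls $B(w_0+tP_Lq_j,at/10)$ misses $Y$. Suppose instead that the $j$th ball contains a point $w_j\in Y$ for each $j$. Since $w_0\in Y$, there is a site $x$ with $\|x-w_0\|\le\eta\le at/10$. Then $\|x+tq_j-w_j\|\le3at/10$, and hence $x+H_j\subseteq(z-1)S+w_j$. Given $y\in x+H_j$, shrink $x+H_j$ about $y$ by the factor $\eta/\{2b(z-at)\}$. The image is a subset of $x+H_j$ that contains $y$, has diameter at most $\eta$, and contains a ball of radius $\eta/(2b)$. This ball contains a site, because $w_j\in Y$. Thus, all blocks of $x$ are full. This contradicts Lemma \ref{lem:obstruction} and proves the claim.

We finish with a standard porosity argument. Let $r=\dim L$, and let $Q$ be a cube in $L$ of side $4t$, where $t=t_n$. Some ball of radius $at/10$ centered in $Q$ misses $Y$. This is clear if no point of $Y$ is within $t/2$ of the center of $Q$, and otherwise it follows from the claim. Divide $Q$ into $K^r$ equal cubes. By the choice of $K$, one of them misses $Y$. Start with a fixed cube $Q_0$ of side $z$, and repeat this at all $n_z$ scales. With $\nu$ denoting Lebesgue measure on $L$, we get $\nu(Y\cap Q_0)\le(1-K^{-d})^{n_z}\nu(Q_0)$ for every realization. By invariance and Fubini's theorem,
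$$P[\M|_W\in{\cal E}_z]={{\rm E}\,\nu(Y\cap Q_0)\over\nu(Q_0)}\le(1-K^{-d})^{n_z}\le z^{-c}$$
for a suitable $c>0$ and all large $z$. \qed

\bigskip
Part (b) puts no moment or mixing assumption on $\M$. It shows that the total variation distance between $\N^{(z)}$ and $\M|_{zS}$ is at least $1-2z^{-c}$. The next theorem shows that only the exponent can be improved.

\begin{thm}
\label{thm:overlap}
Let $z\ge1$. Suppose an SPP $\N$ on $zS$ has intensity at most $\Lambda$ and is substationary along every line. Then there is a stationary SPP $\M$ such that the total variation distance between $\M|_{zS}$ and $\N$ is at most $1-c'z^{-d^2}$, where $c'>0$ depends only on $S$ and $\Lambda$.
\end{thm}

\noindent
{\bf Proof:} Let $U$ be uniform on $[-2bz,2bz]^d$ and independent of $\N$. Then $\M=\N+4bz\mathbb{Z}^d+U$ is stationary. Put $W=zS$ and $\varepsilon=z^{1-d}/(2+2d\Lambda|S|)$. Let $E$ be the set of patterns contained in $(z-\varepsilon)S$. Then
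$$P[\N\notin E]\le\Lambda d|S|z^{d-1}\varepsilon\le1/2.$$
Suppose $U=h$ with $\|h\|<\varepsilon$. Only the copy $\N+h$ can meet $W$. By (\ref{eq:local}), the conditional law of $\M|_W$ is that of $\N|_{W\cap(W+h)}$. This restriction equals $\N$ when $\N\in E$. Therefore, for every event $E'$,
$$P[\M|_W\in E']\ge P[\|U\|<\varepsilon]\,P[\N\in E'\cap E].$$
The measure on the right is dominated by both laws. Its total mass is at least a constant times $(\varepsilon/z)^d$, which is of order $z^{-d^2}$. \qed

\section{Discussion}
\label{sec:discussion}

Theorems \ref{thm:necessary} and \ref{thm:sufficient} identify the part of the span property of \cite{zm} that holds in a convex window. They do not contradict that property for a process given on all of $\R^d$. They show that the distribution of the observed points need not have a largest subspace of substationarity, even when the extensions satisfy the mixing and moment assumptions of \cite{zm}.

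The subspace that the window always determines is the union $V$ of $\Sigma(\N)$. By (\ref{eq:local}) and Fubini's theorem, the first-order intensity in $S$ is almost everywhere a function of the projection onto $V^\perp$. An intensity estimator may therefore pool points along all of $V$. If $\N$ is Poisson, extending this function gives $V\in\Sigma(\N)$, and no ambiguity arises. In general, Theorem \ref{thm:large} shows that every $V$-invariant model on $\R^d$ may be far from the distribution of the data.

Some questions remain. We have not found the best exponent between Theorems \ref{thm:large} and \ref{thm:overlap}, and the range in Theorem \ref{thm:large} grows logarithmically with the window. Our examples are built for the purpose, and we do not know which families occur for standard Cox or Gibbs models. Finally, convexity is used in both directions of the classification, and windows with holes may allow more families.

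\begin{thebibliography}{99}
\bibitem{cghu}
Chazottes, J.-R., Gambaudo, J.-M., Hochman, M., and Ugalde, E. (2012). On the finite-dimensional marginals of shift-invariant measures. {\it Ergodic Theory and Dynamical Systems}, {\bf 32}, 1485-1500.
\bibitem{dvj}
Daley, D.J. and Vere-Jones, D. (2008). {\it An Introduction to the Theory of Point Processes, Volume II, 2nd Edition}. Springer, New York.
\bibitem{gkls}
Goldstein, S., Kuna, T., Lebowitz, J.L., and Speer, E.R. (2017). Translation invariant extensions of finite volume measures. {\it Journal of Statistical Physics}, {\bf 166}, 765-782. Numbering as in arXiv:1508.04448.
\bibitem{kallenberg}
Kallenberg, O. (2017). {\it Random Measures, Theory and Applications}. Springer, Cham.
\bibitem{matern}
Mat\'ern, B. (1986). {\it Spatial Variation, 2nd Edition}. Springer, Berlin.
\bibitem{pv}
Parthasarathy, K.R. and Varadhan, S.R.S. (1964). Extension of stationary stochastic processes. {\it Theory of Probability and Its Applications}, {\bf 9}, 65-71.
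\bibitem{pivato}
Pivato, M. (2001). Building a stationary stochastic process from a finite-dimensional marginal. {\it Canadian Journal of Mathematics}, {\bf 53}, 382-413.
\bibitem{porcu}
Porcu, E., Feng, S.F., Emery, X., and Peron, A.P. (2023). Rudin extension theorems on product spaces, turning bands, and random fields on balls cross time. {\it Bernoulli}, {\bf 29}, 1464-1475.
\bibitem{rudin63}
Rudin, W. (1963). The extension problem for positive-definite functions. {\it Illinois Journal of Mathematics}, {\bf 7}, 532-539.
\bibitem{rudin70}
Rudin, W. (1970). An extension theorem for positive-definite functions. {\it Duke Mathematical Journal}, {\bf 37}, 49-53.
\bibitem{vorobev}
Vorob'ev, N.N. (1962). Consistent families of measures and their extensions. {\it Theory of Probability and Its Applications}, {\bf 7}, 147-163.
\bibitem{zm}
Zhang, T. and Mateu, J. (2017). Substationarity in spatial point processes. arXiv:1710.02864.
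\end{thebibliography}
\end{document}
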